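# The limits of distinguishing one-clock timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Verwer, de Weerdt and Witteveen proved that inequivalent deterministic timed automata with one clock (1-DTAs) differ on a finite string of polynomial length. They used this to identify 1-DTAs efficiently in the limit. We determine how far their distinguishability theorem extends.

It fails for infinite strings. There are pairs of inequivalent Büchi 1-DTAs, with four and two states, for which every distinguishing lasso (ultimately periodic string) is exponentially long. In dense time there may be no such lasso at all. Hence Büchi 1-DTAs are not efficiently identifiable from lassos. We also show that their equivalence problem is PSPACE-complete. The same holds, with constantly many states in the examples, for every fixed ω-regular acceptance condition that is not weak. For weak conditions, lassos of quadratic length suffice.

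For finite strings and $n$ states in total, the worst-case length is within $3n/2$ of $n^2/2$. If time is discrete and guards may also test the clock modulo divisors of $P$, the length is $O(n^2+n\log P)$, which is tight when $P$ is a power of two.

*Keywords:* one-clock timed automata, distinguishing strings, Büchi acceptance, identification in the limit

## 1. Introduction

Timed automata [1] describe systems whose behavior depends on the time between events. To identify such an automaton from labeled examples, one needs examples on which it differs from its competitors. If these are necessarily very long, no algorithm can succeed with little data. The length of a shortest distinguishing string therefore limits every identification method.

For finite automata with $n$ states in total, this length is less than $n$ [13]. Verwer, de Weerdt and Witteveen [14] studied it for deterministic timed automata with binary constants. They showed that it can be exponential with two clocks and is polynomial with one, and they built an efficient identification algorithm for 1-DTAs on the second fact. They also noticed that the shortest string in the *intersection* of two 1-DTA languages can be exponentially long. Their theorem is thus a special property of the *symmetric difference*.

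We ask how far this theorem can be improved. The first question is whether it holds for systems that run forever, the setting for which timed automata were introduced. Examples are then lassos $uv^\omega$. Without clocks, determinism is enough: deterministic ω-automata have distinguishing lassos of polynomial length, although nondeterministic ones do not [4]. Since one clock does no harm on finite strings, one might expect it to do none on infinite strings. We show that this is false, and we find exactly the acceptance conditions for which it is true.

The second question is what the best polynomial is. Multiplying out the estimates in [14] gives $O(n^6m)$ for $n$ states and $m$ transitions. An et al. [2, Section 3.5] quote a quadratic bound on counterexamples with reference to that theorem. However, the quadratic bound proved in [14] concerns reachability in a single automaton, and we know of no earlier proof for distinguishing strings. The recent Myhill–Nerode theory of Doveri, Ganty and Srivathsan [7] provides canonical 1-DTAs, but these have separate states for separate clock regions, so their size depends on the constants.

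Our main results are:

1. Büchi 1-DTAs are not efficiently identifiable from lassos. In dense time they are not identifiable from lassos at all (Theorem 1). Their equivalence problem is PSPACE-complete (Theorem 2), whereas on finite strings it is in coNP [14].
2. On finite strings, the worst-case length of a shortest distinguishing string is within $3n/2$ of $n^2/2$. The upper bound does not depend on the guards, the constants or the alphabet (Theorem 3).
3. For a fixed ω-regular acceptance condition, 1-DTAs are polynomially distinguishable if and only if the condition is weak (Theorems 4 and 5).
4. In discrete time, tests modulo divisors of $P$ add at most $n\log_2P$ to the bound for finite strings. This order is attained when $P$ is a power of two (Theorem 6).

Sections 2 and 3 contain the definitions, and Section 4 gives the negative results. Section 5 proves the bound for finite strings in a general form, which we reuse for acceptance conditions in Section 6 and for periodic guards in Section 7. Section 8 lists open questions.

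## 2. Timed automata

Time is either *discrete* ($\mathbb N$), as in [14], or *dense* ($\mathbb R_{\ge0}$). A statement that mentions neither holds for both. A *timed string* is a sequence $\tau=(a_1,t_1)\dots(a_\ell,t_\ell)$, where $t_i$ is the delay before symbol $a_i$. Its *length* is $|\tau|=\ell$ and its *duration* is $\sum t_i$. Its prefix of length $i$ is $\tau_i$.

**Definition 1.** *(1-DTA)* A 1-DTA has a finite set of states, a start state, a set of final states, a clock $x$ that starts at $0$, and finitely many transitions. A transition has a source, a target, a symbol and a guard, and it may reset $x$ to $0$. A guard is a Boolean combination of tests $x\le k$ and $x\ge k$, with $k\in\mathbb N$ written in binary. For each state, symbol and clock value, exactly one transition is enabled. To read $(a,t)$, the automaton adds $t$ to $x$ and fires the enabled $a$-transition. A finite string is accepted if it leads to a final state.

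When comparing two automata over the same alphabet, we work in their disjoint union. We write $Q$ for its set of states, $n=|Q|$, and $M$ for its largest constant. All clock values above $M$ behave alike, so we identify them with a single value $\infty$.

A *timed state* is a pair $c=(q,x)$. Waiting for time $t$ turns it into $c+t=(q,x+t)$. Reading $\tau$ turns it into a timed state denoted $c\cdot\tau$.

**Definition 2.** *(infinite strings)* Infinite timed strings are required to have infinite duration. A *lasso* is a string $uv^\omega$ in which $v$ has positive duration. Its *period* is $v$ and its length is $|u|+|v|$.

A *parity* 1-DTA gives each state a natural number, its priority. It accepts an infinite string if the largest priority visited infinitely often is even. It is a *Büchi* 1-DTA if the priorities are $1$ and $2$, and the states of priority $2$ are then its Büchi states. It is *weak* if the priority is constant on each strongly connected component of its transition graph.

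We call acceptance or rejection the *verdict*. A string *distinguishes* two automata if their verdicts on it differ.

**Definition 3.** *(acceptance condition)* An acceptance condition is an ω-regular set $W$ of infinite sequences of colors. A *$W$-1-DTA* has colored states, and it accepts a string if the colors of the states it enters form a sequence in $W$. The condition is *weak* if it is recognized by an untimed deterministic parity automaton that is weak.

Safety, reachability and their Boolean combinations are weak. The Büchi and co-Büchi conditions are not.

## 3. Efficient identification in the limit

We use the framework of [6, 14]. For automata on infinite strings, the examples are lassos, as in [4].

**Definition 4.** *(identification and distinguishability)* A finite sample labeled according to a language $L$ is a *characteristic set* of $L$ for an algorithm if the algorithm returns a representation of $L$ on every correctly labeled finite sample containing it.

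A class of automata is *efficiently identifiable* if some polynomial-time algorithm has, for each automaton in the class, a characteristic set of total length polynomial in the size of that automaton. The class is *polynomially distinguishable* if any two inequivalent members are distinguished by an example of length polynomial in their sizes.

The following is the argument of [14, Lemma 9].

**Lemma 5.** *If an algorithm has characteristic sets for two different languages, then one of these sets contains an example on which the languages differ.*

*Proof.* Otherwise their union is correctly labeled for both languages, and the output on the union would have to represent both. □

## 4. Büchi automata with a single clock are not efficiently identifiable

Our constructions use a property that does not depend on any finite prefix of the input. One automaton checks this property from the start. The other uses its clock for an unrelated test, and begins to check the property only when that test fails. Nothing is lost by beginning late. The automata can therefore differ only when the unrelated test never fails, and on such strings they use their clocks independently.

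### 4.1. Long lassos and missing lassos

Let the alphabet be $\{a,b\}$ and let $N\ge1$. The automaton $\mathcal A_N$ has the transitions below, start state $r$, and Büchi states $\hat r$ and $\hat s$. The automaton $\mathcal B_N$ is its restriction to $\{s,\hat s\}$, with start state $s$.

| source | symbol | guard | target | reset |
|---|---|---|---|---|
| $r,\hat r$ | $a$ | $x\le1$ | $r$ | yes |
| $r,\hat r$ | $b$ | $x\le1$ | $\hat r$ | yes |
| $r,\hat r$ | $a,b$ | $x>1$ | $s$ | yes |
| $s,\hat s$ | $a$ | true | $s$ | no |
| $s,\hat s$ | $b$ | $x\le N$ | $\hat s$ | yes |
| $s,\hat s$ | $b$ | $x>N$ | $s$ | yes |

Call the time between two consecutive occurrences of $b$ a *gap*. From any of its timed states, $\mathcal B_N$ accepts exactly the strings with infinitely many gaps of at most $N$.

**Proposition 6.** *The automata $\mathcal A_N$ and $\mathcal B_N$ are inequivalent, and every lasso $uv^\omega$ that distinguishes them has $|v|>N$.*

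*Proof.* If some delay exceeds $1$, then $\mathcal A_N$ enters $\mathcal B_N$ and the verdicts agree. Otherwise $\mathcal A_N$ accepts if and only if $b$ occurs infinitely often. So a string is distinguishing exactly when all its delays are at most $1$, it contains infinitely many $b$'s, and all but finitely many gaps exceed $N$. The string $((a,1)^N(b,1))^\omega$ is an example.

In a distinguishing lasso, $v$ contains $b$. Each gap in the periodic part is at most the duration of $v$, which is at most $|v|$. Hence $|v|>N$. □

In dense time we can combine the construction with the converging delays that Alur and Dill [1] exhibited using two clocks.

**Proposition 7.** *In dense time there are two inequivalent Büchi 1-DTAs, with four and two states and largest constant $1$, that agree on every lasso.*

*Proof.* Extend $\mathcal B_1$ by a new start state $r$ and a Büchi state $\hat r$. Symbol $b$ leads from $r$ to $\hat r$ without a reset. Symbol $a$ with guard $x=1$ leads from $\hat r$ to $r$ with a reset. Everything else leads from these two states to $s$.

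As before, the new automaton can differ from $\mathcal B_1$ only if it never enters $s$. A string is therefore distinguishing exactly when its symbols are $baba\dots$, the $i$-th $a$ occurs at time $i$, and all but finitely many gaps exceed $1$. Placing the $i$-th $b$ at time $i-2^{-i}$ gives such a string.

Suppose a lasso had these properties. Its period would contain $j$ copies of each symbol, for some $j\ge1$, and would have duration $j$. Then any $j$ consecutive gaps in the periodic part sum to $j$, so they cannot all exceed $1$. □

**Theorem 1.** *Büchi 1-DTAs are neither polynomially distinguishable nor efficiently identifiable from lassos. In dense time, no algorithm has characteristic sets of lassos for all of them, even without a bound on size.*

*Proof.* The automata of Proposition 6 have size $O(\log N)$. Apply Lemma 5 to Propositions 6 and 7. □

The proof does not restrict the running time of the algorithm or the form of its output.

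### 4.2. The equivalence problem

On infinite strings, symmetric difference can simulate intersection.

**Lemma 8.** *Given 1-DTAs $\mathcal A$ and $\mathcal B$ on finite strings, one can construct in polynomial time two Büchi 1-DTAs that are equivalent if and only if $L(\mathcal A)\cap L(\mathcal B)=\emptyset$.*

*Proof.* Add a symbol $\sharp$ that always resets the clock. A *block* is the finite string before the first $\sharp$ or between two consecutive ones. Give each automaton a duplicate of its start state, with the same outgoing transitions and the same finality. These duplicates are the only Büchi states.

In $\mathcal B$, let $\sharp$ lead from final states to the start state, and from other states to its duplicate. The result $\mathcal B'$ accepts if and only if infinitely many blocks lie outside $L(\mathcal B)$.

In $\mathcal A$, let $\sharp$ lead from final states to the duplicate start state, and from other states to the start state of a copy of $\mathcal B'$. Call the result $\mathcal A'$.

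If some block lies outside $L(\mathcal A)$, then $\mathcal A'$ and $\mathcal B'$ agree. Otherwise $\mathcal A'$ accepts if and only if there are infinitely many blocks. Thus a string is distinguishing exactly when it has infinitely many blocks, all of them in $L(\mathcal A)$ and all but finitely many in $L(\mathcal B)$. Such a string contains a block in the intersection. Conversely, each $\tau$ in the intersection gives the distinguishing string $(\tau(\sharp,1))^\omega$. □

A *bounded one-counter automaton* has finitely many locations and a counter in $\{0,\dots,H\}$. A transition $(l,p,g_1,g_2,l')$ moves from $l$ to $l'$, requires the counter to lie in $[g_1,g_2]$, and adds $p\in[-H,H]$ to it. All numbers are binary. Fearnley and Jurdziński [9] proved that it is PSPACE-complete to decide whether a given location and counter value are reachable from the initial location with counter $0$.

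We represent the counter by the offset between two clocks, as in [10]. Dividing two clocks between two automata is also a known device [3, 14].

**Theorem 2.** *Equivalence is PSPACE-complete for Büchi 1-DTAs and for parity 1-DTAs.*

*Proof.* Encode a computation with transitions $\delta_1,\dots,\delta_k$ and counter values $z_0,\dots,z_k$ as
$$(\delta_1,z_0)(\diamond,H-z_0)\ \dots\ (\delta_k,z_{k-1})(\diamond,H-z_{k-1})\,(\mathit{end},z_k).$$

Let $\mathcal A$ reset its clock at each $\diamond$. It checks that the symbols have this form and describe a path from the initial to the target location. It also checks that:

- $x=0$ at the first symbol;
- $x\in[g_1,g_2]$ at each transition symbol $(l,p,g_1,g_2,l')$;
- $x=H$ at each $\diamond$;
- $x$ equals the target value at $\mathit{end}$.

Let $\mathcal B$ reset its clock at each transition symbol and remember its update $p$. At the next symbol other than $\diamond$, it checks $x=H+p$. After $\delta_i$, this says $z_i=z_{i-1}+p$.

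The intersection consists exactly of the encodings of computations that reach the target. Lemma 8 gives hardness.

For membership, note that the symmetric difference of two parity 1-DTAs is accepted by a nondeterministic two-clock Büchi automaton of polynomial size. It runs both automata and guesses their largest recurring priorities. Its emptiness is decidable in PSPACE by the region construction [1]. □

Applied to a counter that counts from $0$ to $N$, this construction forces every distinguishing lasso to contain $N+1$ different delays. Compressing repetitions in the examples therefore does not avoid Theorem 1.

## 5. Finite distinguishing strings have length $n^2/2+O(n)$

We next sharpen the theorem of [14]. For later use, we allow more general tests at the end of a string than membership in the set of final states.

**Definition 9.** *(observation)* An observation is an equivalence relation $\equiv_0$ on timed states that is *preserved by waiting*: $e\equiv_0e'$ implies $e+t\equiv_0e'+t$. A string $\tau$ *separates* $e$ and $e'$ if $e\cdot\tau\not\equiv_0e'\cdot\tau$. We write $e\equiv_he'$ if no string of length at most $h$ separates them.

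Each $\equiv_h$ is preserved by waiting, because a wait can be added to the first delay of a nonempty string.

Fix an observation. Let $c_0$ and $d_0$ be the two initial timed states, and let $\tau=(a_1,t_1)\dots(a_\ell,t_\ell)$ be a shortest string that separates them. For each *position* $0\le i\le\ell$, put $c_i=c_0\cdot\tau_i$ and $d_i=d_0\cdot\tau_i$, and write $\sim_i$ for $\equiv_{\ell-i}$. Let $\sim_{\ell+1}$ relate all timed states. Then:

- **(a)** Each $\sim_i$ is preserved by waiting and is contained in $\sim_{i+1}$.
- **(b)** We have $c_i\not\sim_id_i$ and, since $\tau$ is shortest, $c_i\sim_{i+1}d_i$.
- **(c)** For $1\le i\le\ell$, if $e\sim_{i-1}c_{i-1}$, then $e\cdot(a_i,t_i)\sim_ic_i$. The same holds with $d$ in place of $c$.

So two classes merge at every position, as in Moore's argument. There can be exponentially or infinitely many classes, however. We charge each merge to the younger class, in the manner of the elder rule of persistent homology [8].

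Order the timed states by clock value, breaking ties by a fixed order on $Q$. The *elder* of a class is its largest member, and its *age* is the clock value of that member.

Elders exist. Indeed, suppose a class contains $(q,x)$ and $(q,y)$ with $x<y<\infty$. Waiting $y-x$ repeatedly shows that it contains $(q,\infty)$. Thus every class is finite or has a member with clock value $\infty$.

Let $(q_i,y_i)$ be the smaller of the elders of the $\sim_i$-classes of $c_i$ and $d_i$. By (b), it is not an elder for $\sim_{i+1}$.

**Lemma 10.** *Suppose $(q,y)$ is not an elder for $\sim_i$. If $j\ge i$ and $y\le y'<\infty$, then $(q,y')$ is not an elder for $\sim_j$.*

*Proof.* Take $e\sim_i(q,y)$ with $e>(q,y)$. Then $e+(y'-y)$ is larger than $(q,y')$, and it is $\sim_j$-equivalent to $(q,y')$ by (a). □

Hence a state can be charged at a second finite clock value only if that value is smaller than the first. We now show that every decrease uses up one of at most $n$ resources.

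Call a class *grounded* if it has a member with clock value $0$. Let $g(i)$ be the number of grounded $\sim_i$-classes of age less than $y_i$.

**Lemma 11.** *If $i<k$ and $y_k<y_i<\infty$, then $g(k)<g(i)$.*

*Proof.* Put $\theta=y_i$, and let $N_j$ count the grounded $\sim_j$-classes of age less than $\theta$. Every class counted by $N_{j+1}$ contains one counted by $N_j$, so $N_j$ is nonincreasing. Also $N_i=g(i)$ and $g(k)\le N_k$.

Let $j$ be the first position after $i$ with $y_j<\theta$. The elders of the $\sim_{j-1}$-classes of $c_{j-1}$ and $d_{j-1}$ both have clock value at least $\theta$. By (c), reading $(a_j,t_j)$ takes them into the $\sim_j$-classes of $c_j$ and $d_j$. A clock decreases only by a reset. Therefore each of the latter two classes is grounded or has age at least $\theta$.

One of them, say $C$, has age $y_j<\theta$, so it is counted by $N_j$. If $j=k$, then $C$ is not counted by $g(k)$, and $g(k)<N_k\le g(i)$.

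If $j<k$, then in $\sim_{j+1}$ the class $C$ has merged with another class counted by $N_j$, or with a class of age at least $\theta$. Either way $N_{j+1}<N_j$, and so $g(k)\le N_{j+1}<g(i)$. □

**Lemma 12.** *For every $\gamma$, at most $\gamma$ positions $i$ satisfy $0<y_i<\infty$ and $g(i)=\gamma$.*

*Proof.* These positions have distinct states $q_i$. Indeed, $i<k$ and $q_i=q_k$ would give $y_k<y_i$ by Lemma 10, and then $g(k)<g(i)$ by Lemma 11.

Let $i$ be the first of these positions, and let $k$ be any of them. Since $(q_k,y_k)$ is an elder for $\sim_k$, Lemma 10 shows that $(q_k,0)$ is an elder for $\sim_i$. Different positions $k$ thus give different grounded $\sim_i$-classes of age $0$. All of these are counted by $g(i)=\gamma$. □

**Proposition 13.** *For any observation, if some string separates the initial timed states, then one of length less than $n(n+3)/2$ does.*

*Proof.* We count the $\ell+1$ positions according to $y_i$.

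- At most $n$ positions have $y_i=0$, by Lemma 10.
- A position with $y_i=\infty$ merges two classes that meet $Q\times\{\infty\}$. This happens at most $n-1$ times.
- For the remaining positions, note that $g(i)\le n-1$. The grounded classes of $c_0$ and $d_0$ are not counted by $g(0)$, and they coincide afterwards. By Lemma 12, there are at most $1+\dots+(n-1)$ such positions.

Hence $\ell+1\le n(n-1)/2+2n-1=n(n+3)/2-1$. □

The leading term is already needed to distinguish a language from the empty language.

**Proposition 14.** *For every $k\ge1$, there is a one-letter 1-DTA with $k+1$ states and $O(k)$ transitions whose shortest accepted string has length $k(k+1)/2$.*

*Proof.* The states are $p_1,\dots,p_k$ and a final state $f$, and the start state is $p_1$. For $1\le j<k$, add two transitions:

- from $p_j$ to $p_{j+1}$, with guard $x\ge k-j$ and no reset;
- from $p_k$ to $p_{j+1}$, with guard $x=k-j$ and a reset.

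Add a transition from $p_k$ to $f$ with guard $x=0$. All other cases are self-loops without a reset.

From $(p_j,0)$ with $j<k$, the automaton can arrive in $p_k$ only with $x\ge k-j$. The next reset therefore takes at least $k-j+1$ steps and leads to a state of index at most $j+1$. Acceptance requires $(p_k,0)$ and one more step.

An accepting computation must thus visit all of $(p_1,0),\dots,(p_k,0)$, and its length is at least $\sum_{j=1}^k(k-j+1)$. This length is attained by waiting $k-j$ in $(p_j,0)$ and using delay $0$ elsewhere. □

**Theorem 3.** *For $n\ge3$, let $\Phi(n)$ be the largest length of a shortest distinguishing finite string for two inequivalent 1-DTAs with $n$ states in total. Then*
$$\frac{n(n-3)}2<\Phi(n)<\frac{n(n+3)}2 .$$

*Proof.* For the upper bound, apply Proposition 13 to the observation that records whether the state is final. For the lower bound, compare the automaton of Proposition 14, for $k=n-2$, with a one-state automaton that accepts nothing. □

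## 6. Polynomial distinguishability holds exactly for weak conditions

### 6.1. Weak automata have short distinguishing lassos

Proposition 13 implies that only the period of a lasso can be an obstacle.

**Lemma 15.** *If $uv^\omega$ distinguishes two parity 1-DTAs, then so does a lasso of length at most $n(n+3)/2+2|v|$.*

*Proof.* Let $e\equiv_0e'$ mean that, for every $t$, the timed states $e+t$ and $e'+t$ give the same verdict on $v^\omega$. This is an observation, and $u$ separates the initial timed states. Proposition 13 gives a separating string $u'$ of length less than $n(n+3)/2$. For some $t$, the lasso $u'v'v^\omega$ is then distinguishing, where $v'$ is $v$ with its first delay increased by $t$. □

Put $\lambda=3n(n+1)$. A *short loop* at a timed state $e$ is a string $v$ of positive duration with $e\cdot v=e$ and $|v|\le\lambda$. Its verdict is that of $v^\omega$ read from $e$. The next lemma adapts the reachability argument of [14, Proposition 14]; see also [12].

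**Lemma 16.** *Every computation of a parity 1-DTA on an infinite string visits infinitely often some timed state that has a short loop with the same verdict as the computation.*

*Proof.* Since the duration is infinite, the clock is reset infinitely often or is eventually $\infty$. Hence some timed state $e$ is visited infinitely often. Let $\pi$ be the largest recurring priority. A suitable late part of the computation leads from $e$ to $e$, has positive duration, and has largest priority $\pi$. Take a shortest loop at $e$ with these properties.

Mark its last step, one step with positive delay, and one step entering priority $\pi$. This cuts the loop into at most three segments, each ending with its only marked step.

Suppose two steps in one segment start from $(q,x)$ and, later, from $(q,x')$ with $x'\ge x$. We can delete the earlier step and all steps between the two, and increase the delay of the later step to make up the difference. All marked steps survive, so this contradicts minimality.

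Within a segment, therefore, each state is left with clock value $0$ at most once, and no state repeats without an intervening reset. The timed states from which its steps start thus form at most $n+1$ reset-free pieces, each of size at most $n$. The loop has at most $3n(n+1)$ steps. □

We now compare automata through alternating sequences of loops, following the idea of Wagner [15].

A *chain* from $c$ is a sequence of short loops at timed states $e_1,\dots,e_k$ whose verdicts alternate. Here $e_1$ must be reachable from $c$, and each $e_{j+1}$ from $e_j$, possibly by the empty string. Let $T(c)$ be the set of verdict sequences of chains from $c$, including the empty sequence. Clearly $T(c\cdot u)\subseteq T(c)$.

Write $c\approx d$ if $c$ and $d$ agree on all lassos whose period has length at most $\lambda$. The prefix is unrestricted, so $c\approx d$ implies $c\cdot u\approx d\cdot u$.

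**Lemma 17.** *If $c\approx d$, then $T(c)=T(d)$.*

*Proof.* We show, by induction on $k$ and for all $c\approx d$, that each sequence of length $k$ in $T(c)$ lies in $T(d)$. The case $k=0$ is trivial.

Let a chain from $c$ begin with the loop $v$ at $e_1=c\cdot u$. Then $d$ gives $uv^\omega$ the verdict of this loop. By Lemma 16, its computation visits a timed state $e'$ that has a short loop with this verdict. Choose $j$ so that this visit occurs within $uv^j$.

The timed state $d\cdot uv^j$ is reachable from $e'$, and $d\cdot uv^j\approx c\cdot uv^j=e_1$. By induction, it has a chain with the remaining $k-1$ verdicts. Put the loop at $e'$ in front of that chain. □

**Theorem 4.** *If two parity 1-DTAs with $n$ states in total are inequivalent and at least one is weak, then a lasso of length at most $8n(n+1)$ distinguishes them.*

*Proof.* Let $c$ and $d$ be the initial timed states, with $c$ in the weak automaton. If $c\not\approx d$, Lemma 15 gives a lasso of length at most $n(n+3)/2+2\lambda\le8n(n+1)$.

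Suppose that $c\approx d$, and let $\tau$ be an infinite distinguishing string. Successive loops of a chain from $c$ lie in different strongly connected components, so $T(c)$ is finite. By Lemma 17, the sets $T(c\cdot\tau_i)=T(d\cdot\tau_i)$ form a nonincreasing sequence of finite sets. They are eventually equal to some set $T^*$.

Apply Lemma 16 to the two computations on $\tau$. We obtain timed states $e$ and $e'$ with $T(e)=T(e')=T^*$, one with an accepting short loop and one with a rejecting short loop. One of these loops can be put in front of a chain that realizes a longest sequence of $T^*$. This gives a longer sequence in $T^*$, a contradiction. □

**Corollary 18.** *In discrete time, equivalence of weak 1-DTAs is in coNP.*

*Proof.* Guess the lasso $uv^\omega$ of Theorem 4, with all delays at most $M+1$. To evaluate it in polynomial time, follow the timed state $(q,x)$ at the start of each copy of $v$.

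Subtract the durations of the prefixes of $v$ from the guard constants. The resulting points cut $\{0,\dots,M\}$ into polynomially many intervals, on each of which the transitions fired by $v$ depend only on $q$. While $x$ stays in one interval and no reset occurs, $q$ enters a cycle within $n$ copies. We can then jump to the first copy that starts outside the interval.

So in polynomial time we reach a copy that contains a reset or ends with clock value $\infty$. After such a copy, the clock is $\infty$ or the duration of a suffix of $v$. Only polynomially many timed states have this form, and the first repetition among them determines the verdict. □

Without weakness, the linear dependence on the largest constant in Proposition 6 is optimal in discrete time.

**Proposition 19.** *In discrete time, any two inequivalent parity 1-DTAs have a distinguishing lasso of length $O(n^4(M+1))$.*

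*Proof.* There are finitely many pairs of timed states. So there is a distinguishing lasso $uv^\omega$ in which $v$ returns both automata to the timed states reached by $u$. Take a shortest one.

Mark the last steps of $u$ and $v$, a step of $v$ with positive delay, and for each automaton a step of $v$ that enters its largest priority on the loop. Cut the lasso into at most five segments as in Lemma 16.

No two steps of a segment start from the same pair of timed states, so a segment has $O(n^2(M+1))$ resets. Between resets no pair of states repeats, since the intervening steps could be replaced by waiting. This gives the bound. □

### 6.2. All other conditions are as hard as Büchi

The last ingredient is the classical pair of nested loops in an automaton for a condition that is not weak [11, 15].

**Lemma 20.** *Fix an ω-regular condition $W$ that is not weak. Any two Büchi 1-DTAs can be converted in polynomial time into two $W$-1-DTAs with the same distinguishing strings. The constants are unchanged, and the number of states grows by a constant factor.*

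*Proof.* Take a deterministic parity automaton for $W$ with all states reachable. Some strongly connected component contains closed walks with both verdicts. Otherwise we could give each component a single priority, and $W$ would be weak.

Let $\beta$ label a closed walk through all states of that component, and let $\alpha$ label a closed walk in it with the opposite verdict. We may start both at the same state, which is reached by some word $\rho$. A word $\rho z_1z_2\dots$ with $z_i\in\{\alpha,\beta\}$ has the verdict of $\beta$ if infinitely many $z_i$ are $\beta$. Otherwise it has the verdict of $\alpha$.

Equip a Büchi 1-DTA with a finite buffer that initially contains $\rho$ and emits one color per step. Whenever the buffer is empty, refill it with $\beta$ if a Büchi state has been visited since the last filling, and with $\alpha$ otherwise.

The resulting automaton accepts the original language or its complement. Which of the two occurs depends only on the verdict of $\beta$, so symmetric differences are preserved. □

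**Theorem 5.** *Fix an ω-regular acceptance condition $W$.*

1. *If $W$ is weak, inequivalent $W$-1-DTAs with $n$ states in total have a distinguishing lasso of length $O(n^2)$. In discrete time their equivalence problem is in coNP.*
2. *If $W$ is not weak, $W$-1-DTAs are neither polynomially distinguishable nor efficiently identifiable from lassos, even with a number of states that depends only on $W$. In dense time, two inequivalent ones can agree on every lasso. With the number of states unrestricted, their equivalence problem is PSPACE-complete.*

*Proof.* Taking the product with a fixed deterministic parity automaton for $W$ turns a $W$-1-DTA into a parity 1-DTA. If that fixed automaton is weak, so is the product. Part 1 follows from Theorem 4 and Corollary 18. Part 2 follows from Lemma 20, Propositions 6 and 7, Lemma 5 and Theorem 2. □

## 7. The power of periodic guards

We return to finite strings and discrete time. The central lemma of [14] uses the fact that every guard is eventually constant. Periodic guards [5] do not have this property. Let us allow guards to contain tests $x\equiv\rho\pmod k$, where every modulus $k$ divides $P$.

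**Proposition 21.** *Inequivalent 1-DTAs with such guards have a distinguishing string of length less than $n(n+3)/2+n\log_2P$.*

*Proof.* Replace $\infty$ by values $\infty_\rho$, for $\rho\in\mathbb Z_P$, which record the residue of a clock above $M$. Order them arbitrarily above the finite values. The arguments of Section 5 bound the positions with finite $y_i$ exactly as before.

Each remaining position strictly coarsens an equivalence relation on $Q\times\mathbb Z_P$ that is invariant under translation. Call two states *linked* if some class contains copies of both. By invariance, being linked is an equivalence relation. Also by invariance, the number $P_q$ of classes that meet $\{q\}\times\mathbb Z_P$ divides $P$.

At most $n-1$ coarsenings create new links. Suppose some other coarsening newly relates $(q,\rho)$ to $(q',\rho')$. Since $q$ and $q'$ were already linked, $(q',\rho')$ was already related to some $(q,\rho'')$. Hence two classes that meet $\{q\}\times\mathbb Z_P$ merge, and $P_q$ drops to a proper divisor. This happens at most $\log_2P$ times for each $q$. □

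We may take $P$ to be the least common multiple of the moduli, so this bound is polynomial in the sizes of the automata. No bound in terms of the number of states alone is possible.

**Proposition 22.** *For $m\ge1$ and $K\ge2$, there are two inequivalent one-letter 1-DTAs, with $m+2$ states each and all moduli dividing $2^K$, whose distinguishing strings all have length greater than $m(K-1)$.*

*Proof.* Both automata have a start state, states $p_1,\dots,p_m$, and an absorbing state $f$, which is the only final state. The first symbol leads to $p_1$. On this step the first automaton resets if $2^{K-1}$ divides $x$, and the second never resets.

All other transitions are identical. For $j<m$, state $p_j$ leads to $p_{j+1}$ without a reset. State $p_m$ leads to $f$ if $x\equiv3\pmod4$. Otherwise it leads to $p_1$, with a reset exactly when
$$x\equiv2^j\pmod{2^{j+2}}\quad\text{for some }0\le j\le K-2 .$$

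Suppose both automata leave $p_m$ with clock values $x\equiv x'\pmod{2^h}$, where $h\ge2$. Then both or neither enter $f$. If only one resets, say the one with $x\equiv2^j\pmod{2^{j+2}}$, then $j+2>h$. In that case $2^{h-1}$ divides both $x$ and $x'$. So in every case the new clock values are congruent modulo $2^{h-1}$.

After the first symbol the clocks are congruent modulo $2^{K-1}$. A distinguishing string must therefore leave $p_m$ at least $K-1$ times, and its length is at least $1+m(K-1)$.

To see that such a string exists, begin with delay $2^{K-1}$. Then $x'-x\equiv2^h\pmod{2^{h+1}}$ for $h=K-1$. While $h\ge2$, leave $p_m$ when $x\equiv2^{h-1}\pmod{2^{h+1}}$. At that moment $x'\equiv3\cdot2^{h-1}\pmod{2^{h+1}}$. Neither automaton enters $f$ and only the first resets, so the relation now holds for $h-1$.

When $h=1$, leave $p_m$ with $x\equiv1$ and $x'\equiv3\pmod4$. Only the second automaton enters $f$. □

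**Theorem 6.** *Let time be discrete, let $n\ge6$, and let $P\ge4$ be a power of two. For inequivalent 1-DTAs with $n$ states in total and all moduli dividing $P$, the worst-case length of a shortest distinguishing finite string is $\Theta(n^2+n\log P)$.*

*Proof.* Combine Propositions 14, 21 and 22. □

## 8. Summary and future work

We have found the limits of the distinguishability theorem of [14] in three directions:

1. Its polynomial can be lowered to $n^2/2+O(n)$, and the leading term cannot be improved.
2. It extends to periodic guards in discrete time, at an additive cost of $O(n\log P)$ that is necessary for powers of two.
3. Among ω-regular acceptance conditions, it extends exactly to the weak ones. For all others, one clock already rules out efficient identification from lassos.

*Future work.* For weak 1-DTAs we have proved polynomial distinguishability, but we have not given a polynomial-time identification algorithm. It remains open whether one exists. We also do not know whether an inequivalent pair consisting of a Büchi and a co-Büchi 1-DTA always has a short distinguishing lasso. Finally, Theorem 3 leaves the linear term of $\Phi(n)$ undetermined.

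## References

[1] R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science*, 126(2):183–235, 1994.

[2] J. An, M. Chen, B. Zhan, N. Zhan, and M. Zhang. Learning one-clock timed automata. In *TACAS*, 2020. arXiv:1910.10680.

[3] É. André, S. Dépernet, and E. Lefaucheux. The bright side of timed opacity. arXiv:2408.12240, 2024.

[4] D. Angluin and D. Fisman. Constructing concise characteristic samples for acceptors of omega regular languages. arXiv:2209.09336. Earlier version with Y. Shoval: Polynomial identification of ω-automata, *TACAS*, 2020.

[5] C. Choffrut and M. Goldwurm. Timed automata with periodic clock constraints. *Journal of Automata, Languages and Combinatorics*, 5(4), 2000.

[6] C. de la Higuera. Characteristic sets for polynomial grammatical inference. *Machine Learning*, 27(2):125–138, 1997.

[7] K. Doveri, P. Ganty, and B. Srivathsan. A Myhill-Nerode characterization and active learning for one-clock timed automata. arXiv:2601.15104, 2026.

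[8] H. Edelsbrunner and J. Harer. *Computational Topology: An Introduction*. American Mathematical Society, 2010.

[9] J. Fearnley and M. Jurdziński. Reachability in two-clock timed automata is PSPACE-complete. *Information and Computation*, 243:26–36, 2015. arXiv:1302.3109.

[10] C. Haase, J. Ouaknine, and J. Worrell. On the relationship between reachability problems in timed and counter automata. In *Reachability Problems*, pages 54–65, 2012.

[11] L. H. Landweber. Decision problems for ω-automata. *Mathematical Systems Theory*, 3:376–384, 1969.

[12] F. Laroussinie, N. Markey, and P. Schnoebelen. Model checking timed automata with one or two clocks. In *CONCUR*, pages 387–401, 2004.

[13] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, pages 129–153. Princeton University Press, 1956.

[14] S. Verwer, M. de Weerdt, and C. Witteveen. The efficiency of identifying timed automata and the power of clocks. *Information and Computation*, 209(3):606–625, 2011.

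[15] K. Wagner. On ω-regular sets. *Information and Control*, 43(2):123–177, 1979.
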